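# Deciding When Reactive Synthesis Can Treat Monitors as Black Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitor-triggered synthesis builds controllers without analysing the monitor, but it can miss controllers that exist. We determine when this loss is avoidable. Fix an ω-regular specification over inputs, outputs and the flags of a deterministic, possibly infinite-state monitor. Call a procedure complete for it if it yields a correct controller, with no bound on reaction time, for every monitor with which the specification is realisable. Suppose there is a complete procedure, even one that reads the monitor's code and handles only integer monitors with affine updates. We prove that there is then one that handles all monitors and merely runs them on hypothetical inputs. Its existence is decidable: the problem is EXPTIME-complete for deterministic parity automata and 3EXPTIME-complete for LTL. The core is a theorem on infinite trees, previously known for words. It is EXPTIME-complete to decide whether accepting runs of a nondeterministic parity tree automaton can be chosen continuously, or equivalently computably, from the accepted tree.

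**Keywords:** synthesis · monitoring · tree automata · uniformisation · computability

## 1 Introduction

Many parts of a reactive specification are easier to program than to declare. Azzopardi, Piterman and Schneider [2] let such parts be written as monitors, whose flags trigger LTL obligations. Their synthesis procedure never inspects the monitor, which may therefore be Turing powerful.

That procedure is sound but incomplete, and it handles one trigger under restricted assumptions. Its authors suggest that learning more about the monitor would bring it closer to completeness. This raises two questions. For which specifications is complete synthesis possible at all? When it is possible, must the monitor be analysed?

One cannot hope to decide realisability for Turing-powerful monitors. One can still ask for a procedure that delivers a correct controller whenever a controller exists. A controller can also learn about a monitor without analysing it, by copying it and running the copy on inputs that have not yet arrived.

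We show that such experiments are all that a complete procedure needs. For every ω-regular specification, exactly one of the following holds.

- One algorithm, which only runs the monitor, controls correctly for every monitor with which the specification is realisable.
- Every synthesis procedure, even with access to the code, fails on some affine integer monitor with which the specification is realisable.

We decide which case holds, with optimal complexity, and construct the algorithm or the counterexample. The result covers the whole fragment for which [2] gives a procedure. It also covers Boolean combinations of simple triggers under arbitrary LTL assumptions, and monitors that run alongside the controller and observe its outputs. The second case already occurs within the fragment of [2]. The longer proofs are sketched in the text and given in full in the appendix.

**Related Work** If there are no inputs and no observed outputs, a monitor is an infinite word, and our question becomes one about lookahead. For total specifications this is the theory of delay games [12,13,14,15]. The closest result to ours is by Filiot and Winter [7]. They show that computable uniformisation is EXPTIME-complete for deterministic rational relations on infinite words, with partial domains allowed. From this line of work we take transition profiles, the idea of answering one block behind the input, and the problems used for our lower bounds. On trees a block has unboundedly many exits, the choices at different exits constrain one another, and the branches that a play leaves behind are never fully known.

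Löding and Winter [17] synthesise top-down transducers on finite trees. On infinite trees, uniformisation in monadic second-order logic fails in general [5,11]. That is a different notion from ours, since a marked node can be found by search although it cannot be chosen by a formula.

Finkbeiner et al. [8,9] compute, from a safety specification alone, a controller for all plants that admit one. Its moves are conditioned on prophecies that must be checked on the plant. We share this goal, allow liveness, and permit only finite experiments. Asking for success whenever it is possible is also the idea of good-enough synthesis [1]. Rabinovich [20] studies synthesis with a fixed infinite word as a parameter.

The Kreisel–Lacombe–Shoenfield theorem [16] equates access to code with oracle access for operations on total computable functions, provided that equivalent programs give equal results. A synthesis procedure need not have this property. We instead combine a game with the recursion theorem, in the spirit of effective discontinuity [4]. Our use of an auxiliary run is inspired by token games [3].

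## 2 Preliminaries

We use the standard semantics of LTL. A sequence of priorities is *accepting* if its limit superior is even.

**Trees and Blocks** Fix finite sets $D$ of directions and $A$ of labels. A *tree* is a map $t:D^*\to A$, and $t_u$ is its subtree at $u$. A *block* $B$ is a labelling of a finite, nonempty, prefix-closed subset of $D^*$. Its *holes* are the minimal nodes outside this subset. We write $[B]$ for the set of trees extending $B$, and call $B$ a *prefix* of each of them. A partial map between labellings is *continuous* if each output value is determined, within the domain, by finitely many input values.

**Tree Automata** A nondeterministic parity tree automaton is a tuple $\mathcal A=(Q,q_I,\Delta,\Omega)$ with $\Delta\subseteq Q\times A\times Q^D$ and $\Omega:Q\to\{0,\dots,n\}$, where $n=|Q|$. Its size includes $|D|$ and $|A|$. A *run* labels nodes with states according to $\Delta$, and is accepting if every branch is. A run on a block labels the holes as well.

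Let $L(q)$ be the set of trees with an accepting run from $q$. We assume a state $\bot$ with $L(\bot)=\emptyset$. The *type* of a tree is $\mathrm{tp}(t)=\{q: t\in L(q)\}$. A *selector* maps each $t\in L(q_I)$ to an accepting run on $t$ from $q_I$. It is *computable* if one algorithm computes this run with $t$ as an oracle.

**Standard Results** We use the following facts (see also [10]).

- **(F1)** Finite parity games are positionally determined. A player's winning region is a nested fixpoint of the one-step predecessor operator, with one variable per priority [6].
- **(F2)** A Büchi word automaton with $m$ states has an equivalent deterministic parity automaton (DPA) with $2^{O(m\log m)}$ states and $O(m)$ priorities [19]. LTL formulas have doubly exponential DPAs.
- **(F3)** A Boolean combination, of polynomial size, of the languages $L(q)$ has a nondeterministic automaton with polynomially many priorities that is computable in exponential time [18].
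- **(F4)** Emptiness of a tree automaton of size $m$ with $d$ priorities is decidable in time $m^{O(d)}$. If the language is nonempty, one can compute a regular tree in it, that is, a tree generated by a finite machine.

### 2.1 Monitors

A *specification* $\psi$ is an LTL formula or a DPA over disjoint sets $\mathcal P_{in},\mathcal P_{out},\mathcal P_{fl}$ of inputs, outputs and flags. It comes with a set $\mathcal P_{obs}\subseteq\mathcal P_{out}$ of outputs that the monitor observes. In [2] this set is empty. Put $D=2^{\mathcal P_{obs}}\times2^{\mathcal P_{in}}$ and $A=2^{\mathcal P_{fl}}$.

**Monitor** A *monitor* is any function $M:D^+\to A$. It is *affine* if it is given by a deterministic machine with finitely many control states and integer variables, linear guards and affine updates. The machine takes one transition per letter, and its control state determines the flags.

**Realisability** A *controller* is a function $C:(2^{\mathcal P_{in}})^+\to2^{\mathcal P_{out}}$. On inputs $i_0i_1\cdots$ put
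$$o_k=C(i_0\cdots i_k),\qquad d_k=(o_{k-1}\cap\mathcal P_{obs},\,i_k),\qquad f_k=M(d_0\cdots d_k),$$
where $o_{-1}=\emptyset$. We say that $C$ *realises $\psi$ with $M$* if every resulting trace $(i_k\cup f_k\cup o_k)_k$ satisfies $\psi$.

## 3 Monitors as Black Boxes

We compare two notions of complete synthesis for a fixed specification.

**Definition 1 (Synthesisers).**

1. A *white-box synthesiser* for $\psi$ is an algorithm that, given the text of any affine monitor with which $\psi$ is realisable, outputs a program for a realising controller.
2. A *black-box synthesiser* for $\psi$ is an algorithm that, given as an oracle any monitor with which $\psi$ is realisable, computes a realising controller.

Nothing is required for other monitors, and running time is not bounded.

**Theorem 1.** *For every specification $\psi$ the following are equivalent.*

1. *$\psi$ has a white-box synthesiser.*
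2. *$\psi$ has a black-box synthesiser.*
3. *Some continuous map assigns a realising controller to every monitor with which $\psi$ is realisable.*

*Deciding these conditions is EXPTIME-complete for DPAs and 3EXPTIME-complete for LTL. If they hold, a black-box synthesiser can be constructed. Otherwise, from any proposed white-box synthesiser one can compute an affine monitor on which it fails.*

We may therefore speak simply of a *synthesiser* for $\psi$.

A simple trigger $M{:}\phi$ of [2] requires $\phi$ to hold from the step at which $M$ flags, if there is one. This is the formula $\neg f\,W\,(f\wedge\phi)$. Only the first flag matters, so the convention of [2] that monitors flag at most once makes no difference. With one flag per monitor, Theorem 1 applies to all Boolean combinations of simple triggers and LTL formulas.

A repeating trigger $(M;\varphi)^*$, with $\varphi$ co-safety, works in rounds. After a flag, $\varphi$ must acquire a finite witness, and $M$ restarts after the shortest one. The assumptions used for synthesis in [2] are conjunctions of invariants, transition invariants and recurrence properties. They are *suffix-closed*: every suffix of a model is a model.

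**Proposition 1.** *If $\gamma$ is suffix-closed, then $\gamma\to(M;\varphi)^*$ has a white-box (black-box) synthesiser iff $\gamma\to M{:}\varphi$ has one.*

*Proof.* A controller for the first formula realises the second. Conversely, take a controller $C$ for the second and restart it, together with $M$, at the end of every round. The result is computable from $C$ and $M$. Suppose a trace satisfies $\gamma$ and some round flags but never ends. That round is a trace of $C$ satisfying $\gamma$, so $\varphi$ holds from the flag. Then $\varphi$ has a finite witness and the round ends, a contradiction. ∎

We now pass to trees. A monitor is a tree whose root label is ignored.

**Proposition 2.** *From a DPA for $\psi$ one can build in polynomial time a tree automaton $\mathcal A_\psi$ with the following property. Accepting runs on $M$ and controllers realising $\psi$ with $M$ can be computed from one another, uniformly with oracle $M$.*

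*Proof.* The states are $q_I,\top,\bot$ and the pairs $(s,i)$ of a DPA state and an input letter. A pair has the priority of $s$, and $\top$ accepts every tree. The state $q_I$ sends $(s_0,i)$ in each direction $(\emptyset,i)$, where $s_0$ is initial, and $\top$ elsewhere.

On label $f$, the state $(s,i)$ has one transition for each output letter $o$. Let $s'$ be the successor of $s$ on $i\cup f\cup o$. The transition sends $(s',i')$ in each direction $(o\cap\mathcal P_{obs},i')$, and $\top$ elsewhere.

A controller induces a run by choosing $o$, and this run is accepting iff the controller realises $\psi$. Conversely, follow an accepting run and output the least $o$ that yields the transition used. ∎

**Theorem 2.** *A nondeterministic parity tree automaton has a continuous selector iff it has a computable selector. Deciding whether it has one is EXPTIME-complete.*

## 4 Synthesising Black-Box Controllers

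Fix $\mathcal A$. We define a finite game between Builder, who wants to construct a run, and Spoiler, who may alter the parts of the tree that she has not inspected.

### 4.1 The Selection Game

Let $\rho$ be a run on a block $B$ and let $h$ be a hole. Write $c(\rho,h)$ for the largest priority of $\rho$ strictly above $h$. For a family $\vec S=(S_g)_g$ of sets of states indexed by the holes, put
$$R(B,\vec S,h)=\{(\rho(\varepsilon),c(\rho,h),\rho(h)) : \rho\text{ is a run on }B,\ \rho(g)\in S_g\text{ for all holes }g\ne h\}.$$
This relation lists the ways of reaching $h$ when the other holes hold trees of types $S_g$. A *thread* through relations $R_0,R_1,\dots$ is a sequence of triples $(p_k,e_k,p_{k+1})\in R_k$ with $p_0=q_I$. It is accepting if $(e_k)_k$ is.

The *referee* is a DPA, with initial state $z_I$ and transition function $\delta$, that accepts $(R_0,c_0)(R_1,c_1)\cdots$ iff
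$$\text{there is no accepting thread through }(R_k)_k,\quad\text{or}\quad(c_k)_k\text{ is accepting.}$$
The complement has a Büchi automaton with $O(n^3)$ states, which guesses a thread and both limits superior. By (F2), the referee has exponentially many states and polynomially many priorities.

A *configuration* is a pair $\kappa=(q,z)$ of a state of $\mathcal A$ and a referee state. It has the priority of $z$. Put $\kappa_I=(q_I,z_I)$. Given $\kappa$, $B$ and $\vec S$, a run $\rho$ on $B$ from $q$ *leads at $h$* to the configuration
$$\big(\rho(h),\ \delta(z,(R(B,\vec S,h),c(\rho,h)))\big).$$
For each $h$, runs lead to at most $n(n+1)$ configurations.

An *item* is a tuple $y=(r,S,E,T)$ with $r\in Q$, $S\subseteq Q$, $E\subseteq Q^2$, and $T$ a set of at most $n(n+1)$ configurations. It describes Spoiler's plans below a hole. He shows a tree in $L(r)$. However deeply this tree is inspected, he can still give it type $S$, make it separate a pair in $E$, or set a new trap for a configuration in $T$.

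**Definition 2 (Trap).** A *trap* for $\kappa=(q,z)$ on $B$ assigns an item $(r_h,S_h,E_h,T_h)$ to each hole $h$, such that:

- **(T1)** Some run on $B$ from $q$ has state $r_h$ at every hole $h$, and some run on $B$ from $q$ has a state in $S_h$ at every hole $h$.
- **(T2)** Every run $\rho$ on $B$ from $q$ is exposed or caught at some hole.

Here $\rho$ is *exposed at $h$* if some run $\rho'$ on $B$ from $q$ has $(\rho'(h),\rho(h))\in E_h$, and $(\rho'(g),\bot)\in E_g$ for all holes $g$. It is *caught at $h$* if, under $(S_g)_g$, it leads at $h$ to a configuration in $T_h$.

**Definition 3 (Legal Menu).** A *menu* for $y=(r,S,E,T)$ is a family $(N_\kappa)_{\kappa\in T}$ of sets of items. The *threats* of $y$ under this menu are the following sets:

- the *type threat*, consisting of the trees of type exactly $S$;
- for each $(p,p')\in E$, the set $L(p)\setminus L(p')$;
- for each $\kappa\in T$, the set of blocks that have a trap for $\kappa$ with all items in $N_\kappa$.

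A block *admits* a threat if it equals or extends to a member of it, and otherwise *refutes* it. The menu is *legal* if there is a tree in $L(r)$ all of whose prefixes admit all the threats.

**Definition 4 (Selection Game).** Spoiler opens with an *initial item* $(q_I,S,\emptyset,\{\kappa_I\})$, for any $S$. At an item $y=(r,S,E,T)$ he chooses a legal menu. Builder then chooses $\kappa\in T$ and $y'\in N_\kappa$, and play continues at $y'$. A player who cannot move loses. Builder wins an infinite play if the priorities of her chosen configurations form an accepting sequence.

**Proposition 3.** *The winner of the selection game can be determined in exponential time, and a positional winning strategy is computable.*

*Proof (sketch).* There are exponentially many items, and legality is an emptiness test of exponential size. Legality is monotone in the menu, so the fixpoint computation never enumerates menus. See Appendix A. ∎

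### 4.2 From Strategies to Controllers and Counterexamples

**Theorem 3.** *If Builder wins, one can construct a computable selector for $\mathcal A$.*

*Proof (sketch).* The selector explores below the current block until enough threats are refuted. It then guesses the types at the holes and labels the block. The guesses may be wrong at every stage, so the referee's verdict does not immediately concern the real tree. We therefore consider a second run, which is told the true types. That run is accepting. It is also valid for the guessed types, and so supplies the accepting thread that forces the first run to be accepting. See Appendix B. ∎

**Theorem 4.** *If Spoiler wins, $\mathcal A$ has no continuous selector. If moreover $\mathcal A=\mathcal A_\psi$, then from each program $e$ one can compute an affine monitor $M_e$ with which $\psi$ is realisable, but for which $e$ does not compute a realising controller.*

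*Proof (sketch).* Spoiler shows an accepted tree until his opponent labels the current block. He then carries out threats below the inspected depth. An affine monitor can do the same while simulating $e$ slowly in the background. See Appendix C. ∎

### 4.3 Completing the Characterisation

**Proposition 4.** *Condition 3 of Theorem 1 is EXPTIME-hard for DPAs and 3EXPTIME-hard for LTL.*

*Proof.* The output player wins the delay game for $W\subseteq(\Sigma\times\Gamma)^\omega$, for some delay function, iff some total continuous map $\Sigma^\omega\to\Gamma^\omega$ has its graph in $W$ [12]. Deciding this is EXPTIME-hard for DPAs [14] and 3EXPTIME-hard for LTL [15].

Take $\mathcal P_{in}=\mathcal P_{obs}=\emptyset$, so that monitors are infinite words. Encode $\Sigma$ by flags and $\Gamma$ by outputs, surjectively. With a fresh flag $g$ and fresh outputs $a,b$, put
$$\psi=(\neg a\wedge W)\vee(a\wedge(b\leftrightarrow Fg)).$$
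This is realisable with every monitor, and a continuous map for $W$ gives one for $\psi$.

Conversely, take a continuous map for $\psi$ and a word without $g$. If the map raises $a$ initially, it must choose $\neg b$. It then does the same on a word in which $g$ appears late enough, and fails there. So on words without $g$ it satisfies $W$. ∎

*Proof of Theorems 1 and 2.* Theorem 2 follows from determinacy, Theorems 3 and 4, and Propositions 2–4. For Theorem 1, play the game of $\mathcal A_\psi$. If Builder wins, Theorem 3 and Proposition 2 give condition 2, which implies conditions 1 and 3.

If Spoiler wins, condition 3 fails by Theorem 4 and Proposition 2. Let $\mathit{Syn}$ be any algorithm. Kleene's recursion theorem effectively gives a program $e$ that runs $\mathit{Syn}$ on the text of $M_e$ and then behaves as the program returned. By Theorem 4, $\mathit{Syn}$ fails on $M_e$. The complexity bounds follow from (F2) and Propositions 2–4. ∎

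If the environment chooses when the specification starts, one monitor defeats all programs.

**Corollary 1.** *Suppose the LTL formula $\psi$ has no synthesiser, and let $go$ be a fresh input. There is an affine monitor with which $\neg go\,W\,(go\wedge X\psi)$ is realisable, but not by a computable controller.*

*Proof.* Let $e_k$ be the $k$-th program with a fixed input history prepended, in which the first $go$ occurs at the last position, $k$. The construction of $M_e$ uses $e$ only as the initial value of a variable. So one monitor can count the steps $k$ before the first $go$, and from the next step act as $M_{e_k}$, ignoring $go$ and all earlier outputs. The formula is realisable for each $k$, and the $k$-th program fails after the fixed history. ∎

## 5 Case Studies

### 5.1 A Trigger without a Synthesiser

Let $b$ be an input and $o$ an output, and consider
$$G\big((\neg o\vee Xb)\wedge(o\vee X\neg b)\big)\ \to\ M{:}\mathbf{ff}.$$
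This lies in the fragment of [2]. Let $M_\infty$ never flag. For $m\geq1$, let $M_{m,v}$ flag at step $m$ iff $b$ had value $v$ at step 1. The formula is realisable with each of these monitors: for $M_{m,v}$, give $o$ the value opposite to $v$ at step 0.

On a fixed first input, a continuous map gives $o$ some value $v$ for $M_\infty$. It does the same for $M_{m,v}$ when $m$ is large, and fails. By Theorem 1, no analysis of the monitor makes the procedure of [2] complete, even for affine monitors.

### 5.2 Unbounded Search

The following formula asks the controller to announce which of two flags comes next:
$$G\big((o\wedge(\neg f_2\,U f_1))\vee(\neg o\wedge(\neg f_1\,U f_2))\big).$$
Suppose it is realisable with a monitor that observes no outputs. After each history, one of the two until formulas then holds on all continuations. By König's lemma a finite search finds one that does, so there is a synthesiser. No fixed search depth suffices, since the next flag can be arbitrarily far away.

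### 5.3 Failure Only in the Limit

With input $a$, unobserved output $o$ and flags $f,g$, consider
$$G((o\wedge XGa)\to Ff)\ \wedge\ (GFo\vee FGg).$$
Withholding $o$ for finitely many steps never harms a realising controller. Nevertheless there is no synthesiser.

Suppose there is a continuous map. Call $(\neg a)^\omega$ the main branch and $(\neg a)^{k+1}a^\omega$ line $k$. Let $M_0$ always raise $g$ and never $f$. Inductively, $M_k$ has no $f$ on line $k$ and drops $g$ only finitely often. The formula is realisable with $M_k$, and the chosen controller withholds $o$ at step $k$ of the main branch. Pick a step later than $k$ and beyond all the nodes that determine this decision and the earlier ones. At that step, drop $g$ on the main branch and raise $f$ on line $k$. This defines $M_{k+1}$.

With the limit monitor, raising $o$ exactly on the main branch realises the formula. The chosen controller never raises $o$ there, and fails. The type threats of our game account for such late changes to branches already passed.

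## 6 Discussion

The controller of Theorem 3 queries only continuations of the current history. It therefore needs only to copy the monitor's current configuration and advance the copies. Its construction is independent of the monitor, although the length of each search is not.

Theorem 1 also tests assumptions about the monitor. Let $\mathcal P_{obs}=\emptyset$ and let $\chi$ be an LTL formula over inputs and flags. Then $\psi\wedge\chi$ is realisable with $M$ iff $\psi$ is and all traces of $M$ satisfy $\chi$. Applying the theorem to $\psi\wedge\chi$ decides whether knowing $\chi$ makes complete synthesis possible.

For conjunctions of repeating triggers, and for repeating triggers under assumptions that are not suffix-closed, we obtain a sufficient test. Add an observed restart output for each trigger, and require it exactly at the end of each round. This specification is ω-regular, and a synthesiser for it serves in particular the monitors that reset on restart. A negative answer need not transfer, because Spoiler's monitor may remember earlier rounds. Our lower bounds concern general specifications, and we do not claim them for the trigger fragment.

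## 7 Conclusions

For a fixed ω-regular specification, complete synthesis for affine monitors is possible exactly when it is possible for all monitors by running them. We decide this property within the complexity already needed for lookahead on words.

**Future Work** One direction is an exact test for conjunctions of repeating triggers whose monitors must forget earlier rounds. Another is to allow controllers an oracle for the halting problem, and to ask which further specifications then have synthesisers.

## A Full Proof of Proposition 3 (Solving the Game)

**Lemma 1.** *Given an item and a menu, one can build in exponential time a nondeterministic automaton for each threat, in which every state accepts something. For the threat of a configuration the automaton runs on blocks, and its final states at the holes name the items of a trap.*

*Proof.* For sets of trees use (F3). For $\kappa=(q,z)$, the automaton guesses an item from $N_\kappa$ at each hole. Call a run $\rho$ *possible at* a hole $g$ if $(\rho(g),\bot)\in E_g$. The automaton also guesses the following data at each node or hole $u$.

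1. Three sets of states. They contain the states from which the part of the block rooted at $u$ has a run that, at all its holes $g$, respectively equals $r_g$, lies in $S_g$, or is possible.
2. With the block cut at $u$, so that $u$ is a hole: the relation $R(\cdot,\vec S,u)$, and the set of states reached at $u$ by runs from $q$ that are possible at all other holes.
3. The pairs $(c,p)$ such that a run entering $u$ in state $p$, with largest earlier priority $c$, can be continued without being exposed or caught at any hole at or below $u$.

At a hole, datum 1 is determined by the item, and datum 3 by the item and datum 2. At an inner node, data 1 and 3 are determined by the label and the same data at the children. Datum 2 at the root consists of $\{(p,0,p):p\in Q\}$ and $\{q\}$. At any other node it is determined by the parent's label and datum 2, together with datum 1 at the siblings.

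Thus all guesses can be checked locally, and each has polynomially many bits. At the root, (T1) says that $q$ belongs to the first two sets of datum 1, and (T2) says that $(0,q)$ is absent from datum 3. Finally, remove the states that accept nothing, counting a final state as accepting the empty completion. ∎

A block admits a threat iff the threat's automaton has a run on it from an initial state, with no condition at the holes. By König's lemma, all prefixes of a tree admit the threat iff the automaton has a run on the tree, with acceptance ignored.

An item has polynomially many threats. Legality is therefore nonemptiness of the product of $\mathcal A$, started in $r$, with polynomially many safety automata of exponential size. By (F4) it is decidable in exponential time. In particular, the finite arena and a positional winning strategy are computable.

Enlarging a legal menu keeps it legal. Hence Spoiler's predecessor operator is
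$$(X_0,\dots,X_d)\ \mapsto\ \{y:\text{the menu }(X_{\text{priority}(\kappa)})_{\kappa\in T}\text{ is legal for }y\},$$
where $d$ is the referee's largest priority. The number $m$ of items is exponential, because $|T|\le n(n+1)$, and $d$ is polynomial. The fixpoint of (F1) takes $(m+1)^{O(d+1)}$ evaluations of this operator, which is exponential time in total. ∎

## B Full Proof of Theorem 3 (Builder)

Fix a positional winning strategy for Builder. Let $Y$ be the set of items that occur in plays consistent with it. For $y\in Y$, write $y\xrightarrow{\kappa}y'$ if the strategy replies $(\kappa,y')$ to some legal menu for $y$. Every infinite path of such edges from an initial item comes from a consistent play, so its priorities are accepting.

For $y\in Y$, define the menu
$$N^y_\kappa=\{y':\text{there is no edge }y\xrightarrow{\kappa}y'\}.$$
This menu is illegal, since Builder's reply to it would be an edge. In this appendix, the threats of $y$ are always taken under $N^y$.

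A block is *settled for* $S\subseteq Q$ if it refutes some threat of every $y\in Y$ whose first component lies in $S$. Refutation is preserved when a block is extended. Since $Y$ is finite and each $N^y$ is illegal,

$$\text{all sufficiently deep prefixes of a tree }t\text{ are settled for }\mathrm{tp}(t).\tag{1}$$

A *ticket* for $B$ is a pair $(y,\kappa)$ such that $y=(r,S,E,T)\in Y$, $\kappa\in T$, and $B$ refutes the threat of $\kappa$.

**Lemma 2.** *Let $(y,\kappa)$ be a ticket for $B$, with $\kappa=(q,z)$. Obtain $B'$ by attaching a block $B_h$ at each hole $h$ of $B$, and put $X=L(q)\cap[B']$. Suppose that for some $s\in X$, each $B_h$ is settled for $\mathrm{tp}(s_h)$. Then for every $x\in X$ there is a run $\rho$ on $B$ from $q$ such that, for every hole $h$ of $B$:*

*(a) $w_h\in L(\rho(h))$ for all $w\in X$;*

*(b) there is a ticket $(y',\kappa')$ for $B_h$ with $y\xrightarrow{\kappa}y'$, where $\kappa'$ is the configuration to which $\rho$ leads at $h$ under the types $(\mathrm{tp}(x_g))_g$.*

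*Proof.* Define an item $y_h=(r_h,S_h,E_h,T_h)$ for each hole as follows.

- $r_h$ is the state at $h$ of a fixed accepting run on $s$ from $q$.
- $S_h=\mathrm{tp}(x_h)$.
- $E_h$ contains the pairs $(p,p')$ such that $[B_h]$ meets $L(p)\setminus L(p')$.
- $T_h$ contains each configuration $\kappa'$ to which some run from $q$ leads at $h$ under $(S_g)_g$, and for which $B_h$ has no ticket $(y',\kappa')$ with $y\xrightarrow{\kappa}y'$.

Suppose $y\xrightarrow{\kappa}y_h$. Then $y_h\in Y$ and $r_h\in\mathrm{tp}(s_h)$, so $B_h$ refutes a threat of $y_h$. It admits the type threat, as $x_h$ shows, and it admits the threats of $E_h$ by definition. So it refutes the threat of some $\kappa'\in T_h$. But then $(y_h,\kappa')$ is a ticket for $B_h$, contrary to the definition of $T_h$.

Hence every $y_h$ lies in $N^y_\kappa$. Since $(y,\kappa)$ is a ticket, these items do not form a trap on $B$. They satisfy (T1), because $s,x\in L(q)$. So some run $\rho$ from $q$ is neither exposed nor caught.

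As $\rho$ is not caught, (b) holds. For (a), take $w\in X$ and an accepting run $\rho'$ on $w$ from $q$. Then $(\rho'(g),\bot)\in E_g$ for all holes $g$. If $w_h\notin L(\rho(h))$, then also $(\rho'(h),\rho(h))\in E_h$, and $\rho$ is exposed. ∎

**The Selector** Let $t\in L(q_I)$ be the oracle. By (1), a search finds a prefix $B$ of $t$ that is settled for $\{q_I\}$. Let $S$ be the type of some tree in $[B]$, and let $y$ be the initial item with this $S$. The block admits the type threat of $y$, so $(y,\kappa_I)$ is a ticket for it.

A *stage* starts at a node $v$, with a prefix $B$ of $t_v$ and a ticket $(y,(q,z))$ for $B$. The invariant is $t_v\in L(q)$.

1. For $m=1,2,\dots$, let $B_h$ be the first $m$ levels of $t_{vh}$, and define $X$ as in Lemma 2. Stop when there is $s\in X$ such that each $B_h$ is settled for $\mathrm{tp}(s_h)$. By (1) the search stops, since $s=t_v$ eventually qualifies.
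2. Apply Lemma 2 with $x=s$, and output the run $\rho$ on $B$.
3. Start a stage at each $vh$, with the block $B_h$ and the ticket from (b). The invariant is preserved by (a), since $t_v\in X$.

Only the types $\mathrm{tp}(s_h)$ of $s$ are used. The test in step 1, condition (a) and the property of being a ticket all reduce to emptiness tests for regular languages. So each choice can be made by finite search, and the selector computes a run on $t$ from $q_I$.

**Acceptance** Fix a branch. Its $k$-th stage has a node $v_k$, a block $B^k$, a state $q_k$, a set $X^k$, a tree $s^k$ and a run $\rho_k$. The branch leaves $B^k$ through a hole $h_k$. Write $t^k=t_{v_k}$, and let
$$R_k=R\big(B^k,(\mathrm{tp}(s^k_g))_g,h_k\big),\qquad R'_k=R\big(B^k,(\mathrm{tp}(t^k_g))_g,h_k\big)$$
be the relations for the guessed types and the true types. The tickets along the branch form a path of edges, and their configurations follow the referee's run. Hence

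$$\text{the referee accepts }(R_k,c(\rho_k,h_k))_k.\tag{2}$$

It suffices to find an accepting thread through $(R_k)_k$.

We build a second sequence of tickets for the same blocks $B^k$, starting from the same first ticket. This sequence need not be computable. Its states $q'_k$ will satisfy
$$L(q'_k)\cap[B^k]=L(q_k)\cap[B^k].\tag{3}$$
Given (3), the second ticket yields the same set $X^k$. Apply Lemma 2 to it, with $s=s^k$ and $x=t^k$. We obtain a run $\rho'_k$ on $B^k$ and a ticket for $B^{k+1}$ with state $q'_{k+1}=\rho'_k(h_k)$.

To prove (3) for $k+1$, take a tree in $L(q_{k+1})\cap[B^{k+1}]$ and substitute it into $s^k$ at $h_k$. By (a) for $\rho_k$, that run is valid for the subtrees of $s^k$ at the other holes. So the resulting tree is in $X^k$. By (a) for $\rho'_k$, the substituted tree is in $L(q'_{k+1})$. The reverse inclusion is symmetric.

As with (2), the referee accepts $(R'_k,c(\rho'_k,h_k))_k$. An accepting run on $t$ gives an accepting thread through $(R'_k)_k$. Therefore $(c(\rho'_k,h_k))_k$ is accepting.

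Finally, apply (a) for $\rho'_k$ with $w=s^k$. It gives $\rho'_k(g)\in\mathrm{tp}(s^k_g)$ at every hole $g$, so
$$(q'_k,c(\rho'_k,h_k),q'_{k+1})\in R_k.$$
These triples form an accepting thread through $(R_k)_k$. By (2), the sequence $(c(\rho_k,h_k))_k$ is accepting, and so is the chosen branch of the selector's run. ∎

## C Full Proof of Theorem 4 (Spoiler)

Fix a positional winning strategy for Spoiler. It gives a legal menu for each item $y$ in his winning region, and every item in that menu is again in his winning region. Threats are now taken under these menus.

**Switching** Apply (F4) to the product automaton of Appendix A. For each such $y=(r,S,E,T)$ we obtain a regular tree $t^y\in L(r)$, together with a regular, not necessarily accepting, run of each threat automaton on it. For each state of a threat automaton, fix a *completion* that it accepts. This is either a regular tree, or a possibly empty finite block with items at its holes.

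To *switch* $t^y$ to a threat at a positive depth, keep all shallower nodes. At each node of that depth, attach the completion of its state in the threat's run. The result belongs to the threat. For the threat of a configuration, the result is a block with a trap, and we fill each hole that carries an item $y'$ with $t^{y'}$.

**The Process** We maintain a *candidate* tree and request parts of a run from an opponent. The first candidate is the tree of Spoiler's opening item, switched to the threat of $\kappa_I$ at depth 1.

In phase $k$, the candidate contains at a node $v_k$ a block $B^k$ with a trap $(y_g)_g$ for $\kappa_k=(q_k,z_k)$. Each hole $g$ holds $t^{y_g}$. Initially $v_0=\varepsilon$ and $\kappa_0=\kappa_I$. We request states for the nodes and holes of this block.

If there is no reply, or the reply is not a run on $B^k$ from $q_k$, the candidate is final. Otherwise let $\rho_k$ be the reply. We take the first applicable case below. All its switches are made at a common level $\ell_k$ of the candidate, which may be any level deeper than the holes.

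1. *$\rho_k$ is exposed at $h$ by a run $\rho'$.* Switch $h$ to the threat of $(\rho'(h),\rho_k(h))$, and each other hole $g$ to that of $(\rho'(g),\bot)$. Stop.
2. *$\rho_k(h)\notin S_h$ for some hole $h$.* Switch every hole to its type threat. Stop.
3. *Otherwise*, by (T2), $\rho_k$ leads at some hole $h_k$ to a configuration $\kappa_{k+1}\in T_{h_k}$. Switch $h_k$ to the threat of $\kappa_{k+1}$, and every other hole to its type threat. Continue at $v_{k+1}=v_kh_k$.

The choice of case and of threats does not depend on $\ell_k$. If there are infinitely many phases, the levels increase and the final tree is the limit of the candidates.

**Lemma 3.** *All candidates and the final tree belong to $L(q_I)$. If every request is answered, no accepting run from $q_I$ on the final tree agrees with all the replies.*

*Proof.* In case 3, each hole $g\ne h_k$ receives a tree of type $S_g$, and $\rho_k(g)\in S_g$. By induction, putting any tree of $L(q_k)$ at $v_k$ gives a tree of $L(q_I)$. The first half of (T1) then shows that the candidate of each phase is in $L(q_I)$.

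In case 1 the new subtree at $v_k$ is in $L(q_k)$ by $\rho'$. In case 2 it is in $L(q_k)$ by the second half of (T1). In both cases the subtree at $h$ is outside $L(\rho_k(h))$, so no accepting run agrees with the reply. Nor can a run from $q_I$ agree with all the replies if the last one is not a run from $q_k$.

Suppose there are infinitely many phases. The opening item, followed by $\kappa_0,y_{h_0},\kappa_1,y_{h_1},\dots$, gives a play consistent with Spoiler's strategy. So the referee rejects the sequence $(R(B^k,\vec S^k,h_k),c(\rho_k,h_k))_k$, where $\vec S^k$ lists the types in the $k$-th trap. This has two consequences. First, there is an accepting thread. Since the side subtrees have the listed types, it extends to an accepting run on the final tree. Second, the replies are rejecting on the branch through the nodes $v_k$. ∎

**Continuous Selectors** Suppose $F$ is a continuous selector. In each phase, reply with the values of $F$ on the candidate, which lies in $L(q_I)$. Choose $\ell_k$ beyond the nodes that determine these values. Then $F$ on the final tree agrees with all the replies, contradicting Lemma 3.

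**Affine Monitors** Let $\mathcal A=\mathcal A_\psi$ and let $e$ be a program. Reply with the run that $e$ induces as a controller, as in Proposition 2. If a required call to $e$ diverges or returns no output letter, there is no reply. A reply depends only on $e$ and on labels that will not change. By Lemma 3, for any choice of levels, $\psi$ is realisable with the final tree and $e$ does not compute a realising controller. It remains to choose the levels so that an affine monitor generates this tree.

There are finitely many trees $t^y$, regular runs on them, and completions. A finite control can therefore generate the labels along any branch, provided that it is told when to switch and to which threat.

These commands come from a counter machine that executes one instruction per letter. Two further variables hold the current depth and the history. The history is updated by $x:=|D|\cdot x+d$, with directions numbered from $0$. In phase $k$ the counter machine holds $v_k$, $\kappa_k$, $B^k$ and the trap, and proceeds as follows.

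1. It waits until the depth exceeds that of every hole, and copies the depth and the history.
2. Without reading the copied history, it simulates $e$ to obtain the reply, and computes the threat assigned to each hole.
3. It decodes the copied history to find which hole, if any, the current branch passed through. Beforehand, it computes the longest time that this decoding takes over the finitely many histories of the copied depth. It pads the decoding to that time with a countdown variable, and resets the variables used.
4. It issues the command for that hole, if there is one, and records the level of the switch as $\ell_k$. In case 3 of the process it then computes the data of phase $k+1$. Otherwise it halts.

Copying, resetting and counting down are affine updates. By induction, the duration of each step is the same on all branches. So all switches of a phase occur at a common level, as the process requires.

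If there is no reply, or the reply is not a run from $q_k$, no further command is issued and the finite control continues to generate the current candidate. Thus the machine is a total affine monitor $M_e$ that generates the final tree. It depends on $e$ only through the initial value of one variable. ∎
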